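\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\muL}{\mu\mathcal{L}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\gsm}{\mathcal{G}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\code}[1]{[\![#1]\!]}

\title{Verification of Artifact-Centric Systems:\\ Decidability beyond State-Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidability beyond State-Boundedness}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Guard-Stage-Milestone (GSM) models can be verified against the first-order $\mu$-calculus when their snapshots have bounded size. This hypothesis excludes every process that keeps accumulating artifacts. We replace it by a strictly weaker one, \emph{width-boundedness}. It asks that each step of a run be described by naming boundedly many values, and that the steps can be placed on a tree, as they occur, with boundedly many steps on each node and boundedly many dependencies across each edge. For width-bounded GSM models with first-order conditions and equality-only data, we prove that verification of the full first-order $\mu$-calculus is decidable, even if the bound is not given. The class contains all state-bounded and all recency-bounded models, as well as models that are neither. We also show that verification of first-order artifact systems becomes undecidable if the placement may be chosen after the run is known.
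\end{abstract}
\centerline{\small\textbf{Keywords:} artifact-centric systems, first-order $\mu$-calculus, recursion schemes}

\section{Introduction}

An artifact-centric process is described through the business entities it manipulates, such as orders, items and invoices. The Guard-Stage-Milestone (GSM) notation~\cite{DHV} gives each entity an information model and a declarative lifecycle. Since a run can create any number of entities and read any number of data values, a GSM model has infinitely many states, and even reachability is undecidable~\cite{SMTD}.

Solomakhin, Montali, Tessaris and De Masellis~\cite{SMTD} recovered decidability for \emph{state-bounded} models, whose reachable snapshots have bounded size. Their logic $\muL_P$ is a first-order $\mu$-calculus that follows a value only while it stays in the database. Calvanese, De Giacomo, Montali and Patrizi~\cite{CDMP} later obtained the full first-order $\mu$-calculus $\muL$, again under state-boundedness. That hypothesis fails as soon as an order may contain any number of items, or completed orders are kept on record. Abdulla et al.~\cite{AAAMR} allow unbounded databases under \emph{recency-boundedness}: only a bounded number of the youngest values can be modified. Their result concerns linear-time properties.

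In this work we prove that \emph{$\muL$ verification is decidable for all width-bounded GSM models} (Theorem~\ref{thm:main}). As in the translation of~\cite{SMTD}, conditions are first-order and data are compared only for equality. Width-boundedness does not limit the amount of stored data. It limits the pattern in which a run returns to that data: the steps must fit on a tree with bounded congestion. Guards and properties may still query the whole database, and a single step may change the status of unboundedly many artifacts. State-boundedness and recency-boundedness both imply width-boundedness, and so does traversing an unbounded list a fixed number of times.

The placement on the tree has to be \emph{online}, that is, independent of how the run continues. Bounds on the treewidth of individual runs are a familiar route to linear-time verification~\cite{MP,CGK}. We show that a bound on individual runs does not suffice for branching time (Theorem~\ref{thm:offline}).

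Section~2 defines models and layouts and gives this undecidability result. Section~3 translates verification into games on tree walks, which we solve with higher-order recursion schemes. Section~4 derives the main theorem and identifies width-bounded classes. Section~5 discusses related work.

\section{GSM Models and the Layout of Their Runs}

An artifact instance in GSM has \emph{data attributes}, and Boolean \emph{status attributes} that record which stages are open and which milestones are achieved. Conditions called \emph{sentries} govern the status attributes. The unit of execution is the \emph{B-step}. It incorporates one incoming event, possibly creating or deleting an instance, and then applies a finite list of prerequisite-antecedent-consequent (PAC) rules in a fixed order~\cite{DHV}. Following~\cite{SMTD}, we treat nested tuples as instances, and we verify the transition system $\Upsilon_\gsm$ of B-steps from a given initial snapshot. Throughout, GSM conditions are first-order, data values are compared only for equality, and each event type has a payload of fixed length.

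\begin{example}\label{ex:orders}
A warehouse serves orders one after another and never deletes them. An order collects any number of items, with codes from a fixed catalogue. It is then paid, which achieves a milestone on all its items at once. Three stages (pick, pack, invoice) follow. Each goes through the items from first to last, one per B-step, and records success or failure as reported by the environment. Sentries may consult all earlier orders.

This model is not state-bounded. Nor is it recency-bounded, because it modifies the first item of an order when arbitrarily many younger items are present.
\end{example}

\subsection{Operational semantics and properties}

Fix a countably infinite set $\Delta$ of values and a finite relational schema. A \emph{snapshot} $D$ consists of a finite set $U(D)\subseteq\Delta$ of \emph{live} values and an interpretation of the relations over $U(D)$. Constants are represented by singleton relations that never change. A \emph{query} is a monadic second-order (MSO) formula whose bound variables range over live values and sets of live values. Its free variables are individual variables and may denote any value in $\Delta$. A relational atom with a non-live argument is false.

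An \emph{action} $\alpha$ with parameters $\bar p$ consists of queries $\gamma_\alpha(\bar p)$ (the guard), $\upsilon(x,\bar p)$, and $\varphi_R(\bar x,\bar p)$ for each relation $R$. For a tuple $\bar a$ over $\Delta$, the snapshot $D'=\alpha(D,\bar a)$ is given by
\begin{align*}
U(D')&=\{b\in U(D)\cup\bar a : D\models\upsilon(b,\bar a)\},\\
R^{D'}&=\{\bar b\text{ over }U(D') : D\models\varphi_R(\bar b,\bar a)\}.
\end{align*}
Actions commute with injective renamings of values. An \emph{artifact system} $\sys$ consists of an initial snapshot $D_0$ and a finite nonempty set of actions. It has a transition $D\to\alpha(D,\bar a)$ whenever $D\models\gamma_\alpha(\bar a)$. It is \emph{first-order} if all its queries are.

\begin{lemma}\label{lem:gsm}
From a GSM model $\gsm$ one can compute a first-order artifact system whose transition system is $\Upsilon_\gsm$.
\end{lemma}
\begin{proof}
Represent data attributes by binary relations, and artifact types and status attributes by unary relations. The live values are the constants and the values occurring in these relations. Use one action per event type. Its parameters are the target instance, the payload, and the identifier of the created instance, if any. Its guard says that the event is applicable.

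The result of incorporating the event is first-order definable from the old snapshot and the parameters. A PAC rule changes a status attribute where its prerequisite holds in the old snapshot and its antecedent holds in the current intermediate one. Substituting these definitions into one another, in the order of the rules, defines the final snapshot. In the substitution, a quantifier over an intermediate snapshot becomes a relativized quantifier over the old live values together with one case per parameter. \qed
\end{proof}

We identify a GSM model with this system. Properties are closed formulae of the logic $\muL$:
\[
\Phi::=\theta\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\Diamond\Phi\mid Z\mid\mu Z.\Phi .
\]
Here $\theta$ is a query, $\exists x$ ranges over all of $\Delta$, and $\Diamond$ means ``in some successor''. The variable $Z$ denotes a set of snapshots and occurs positively under its binder. The least fixpoint is taken with the valuation of the free individual variables held fixed. We use the usual duals $\vee,\forall,\Box,\nu$, and write $\sys\models\Phi$ if $\Phi$ holds in $D_0$. With first-order queries this is the logic of~\cite{CDMP}, which contains $\muL_P$. For instance,
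\[
\nu Z.\big(\forall x.(\mathit{Paid}(x)\to\mu Y.(\mathit{Invoiced}(x)\vee\Diamond Y))\wedge\Box Z\big)
\]
says that it always remains possible to invoice any paid item.

\subsection{Layouts}

We first measure how many values must be named to describe a transition. An \emph{edit} is an action with guard $\mathit{true}$ in which $\upsilon$ is a Boolean combination of equalities, and each $\varphi_R(\bar x,\bar p)$ is a Boolean combination of
\begin{itemize}
\item equalities,
\item atoms $S(\bar x)$ with the same argument list $\bar x$, and
\item atoms whose relation has larger arity than $R$.
\end{itemize}
Up to propositional equivalence, there are finitely many edits with a given number of parameters.

A \emph{footprint} of $D\to D'$ is a tuple $\bar a$ of distinct values from $U(D)\cup U(D')$, together with an edit $u$ such that $u(D,\bar a)=D'$. Its size is the length of $\bar a$. It contains all \emph{entering} values, those in $U(D')\setminus U(D)$, and it can be enlarged by any values of $U(D)$. The whole of $U(D)\cup U(D')$ is always a footprint, since equalities can list the tuples of $D'$.

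A footprint describes only the effect of a step, so values that a guard merely reads need not appear in it. Bulk changes can also have small footprints. The payment in Example~\ref{ex:orders} updates all items by the formula $\mathit{Paid}(x)\vee\mathit{ItemOf}(x,p)$, which names only the order.

A \emph{run} is a finite path $D_0\to\dots\to D_n$. Its \emph{step} $t$, for $0\le t\le n$, leads from $D_{t-1}$ to $D_t$, where $D_{-1}$ is the empty snapshot. Once each step has a footprint, the \emph{dependencies} of the run form the following multiset of pairs:
\begin{itemize}
\item $(t-1,t)$ for each $t\ge1$;
\item for each value $a\in U(D_{t-1})$ in the footprint of $t$, the pair $(s,t)$, where $s$ is the last earlier step with $a$ in its footprint.
\end{itemize}
In the second case $s$ exists, and $a$ is live in all of $D_s,\dots,D_{t-1}$, because $a$ belongs to the footprint of the step at which it last entered.

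For $k\ge2$, let $T_k$ be the infinite tree in which every node has exactly one incident edge of each colour $1,\dots,k$.

\begin{definition}\label{def:layout}
A \emph{$k$-layout} of a run gives each step $t$ a footprint of size at most $k$ and a node $g(t)$ of $T_k$, so that:
\begin{enumerate}
\item every node receives at most $k$ steps;
\item every edge lies between $g(s)$ and $g(t)$ for at most $k$ dependencies $(s,t)$.
\end{enumerate}
A system has \emph{width at most $k$} if all its runs can be given $k$-layouts \emph{online}, that is, so that the layout of each run extends the layouts of its prefixes. It is \emph{width-bounded} if this holds for some $k$.
\end{definition}

The choice of layouts is not required to be definable or computable.

\subsection{Undecidability for offline layouts}

The requirement on prefixes cannot be dropped.

\begin{theorem}\label{thm:offline}
Verification of the propositional property $\mathbf{EF}(\mathit{done}\wedge\mathbf{AG}\,\neg\mathit{error})$ is undecidable for first-order artifact systems in which every run has an $11$-layout.
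\end{theorem}
\begin{proof}
Let $M$ be a deterministic Turing machine with a one-way infinite tape. Write its configurations as words in the usual way, so that each letter of the next configuration is determined by three adjacent letters of the current one. A head that moves onto the separator $\#$ disappears.

The system first writes an arbitrary word. Each step creates one value, gives it a letter, and puts it last in an order relation $<$. Suppose the word has the form $\#C_1\#\cdots\#C_n\#$, where the $C_i$ are nonempty and free of $\#$, $C_1$ is the initial configuration padded with blanks, and $C_n$ contains the halting state. Then the system may stop writing and raise the flag $\mathit{done}$.

Next it may, once, lower $\mathit{done}$ and put two cursors on the first letters of some $C_i$ and $C_{i+1}$. It advances both cursors by one letter per step while neither is at the end of its configuration. It may raise $\mathit{error}$ and stop if exactly one cursor is at the end, or if the letter under the second cursor is not the one determined by the three letters around the first. All these actions are first-order. The property holds iff some such word passes every comparison, that is, iff $M$ halts on the empty input.

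A writing step has the new value $p$ as its footprint, since the order is updated by $x<y\vee(y=p\wedge x\ne p)$. A cursor step names the old and new cursor positions. Other steps have empty footprints. A run without cursor steps can therefore be laid out along a path.

Otherwise, let step $r+j$ put the cursors on the letters written at steps $s+j$ and $s'+j$, for $0\le j\le l$. These are three disjoint intervals of steps. Place $s+j$, $s'+j$ and $r+j$ on the $j$-th node of a path. The remaining steps form at most four intervals. Lay each along its own path, attached to the start of the first one. Dependencies between non-consecutive steps now cross no edge. Dependencies inside the intervals load an edge at most $1+1+3$ times, and there are at most six others. This is an $11$-layout. \qed
\end{proof}

These layouts fold $C_i$ onto $C_{i+1}$, and so depend on a choice that is made only after the word has been written.

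\section{Translation into Walk Games}

Fix $k$, a number $K$, a root of $T_k$, and a finite alphabet in which each letter has a colour. A word describes a walk from the root: each letter is written at the current node, where it is said to be \emph{located}, and the walk then crosses the edge of that colour. The last node reached is the \emph{head}. From now on, a \emph{walk} is a word that crosses no edge more than $K$ times. A walk of \emph{level} $i$ also carries sets $X_1,\dots,X_i$ of positions, called \emph{marks}. MSO formulae on walks can refer to the positions with their order, letters and marks, to the visited nodes with their edges, and to the location map.

A \emph{walk game} is played by Eve and Adam and has finitely many control states. Each has an owner, a priority, a level in $\{0,\dots,m\}$ and an instruction. A configuration is a control state together with a walk of the same level. The instructions are:
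\begin{itemize}
\item \emph{choose}: the owner selects the next state from a given nonempty list;
\item \emph{test}: a given MSO sentence on the walk selects one of two states;
\item \emph{append}: a given letter, with given membership in the marks, is appended, and Eve loses if this exceeds the bound $K$;
\item \emph{mark}: the owner selects any set of positions as an additional last mark;
\item \emph{drop}: the last mark is removed.
\end{itemize}
The last three name a single next state of the appropriate level. Play starts in a given state of level $0$ with the empty walk. Eve wins if the largest priority seen infinitely often is even. Immediate wins and losses are represented by looping states.

We solve these games with \emph{higher-order recursion schemes}. A scheme has finitely many simply typed nonterminals over a base type $o$, each with one rule $F\,y_1\cdots y_n\to N$. Here $N$ is a term of type $o$ built from the variables, the nonterminals and ranked terminal symbols. Unfolding the start symbol generates a possibly infinite tree. We allow $\lambda$-abstractions in $N$, since each can be replaced by a new nonterminal applied to its free variables.

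\begin{theorem}[Ong~\cite{Ong}]\label{thm:ong}
Given a recursion scheme and an MSO sentence, it is decidable whether the generated tree satisfies the sentence.
\end{theorem}

\begin{lemma}\label{lem:games}
The winner of a given walk game is computable.
\end{lemma}
\begin{proof}
We build a scheme that generates the game tree. The part of the walk beyond an edge is represented by terms that can resume the game there. They have simple types because the edge can be crossed only boundedly often.

\smallskip\noindent\emph{Finite data.}
Label each visited node with the sequence of marked letters located there, and flag the root. Labels have length at most $kK$. The walk is MSO-interpretable in this labelled tree, a position being a node together with an index into its label. Only the order needs an argument. Consider an edge of colour $d$ between $v$ and $v'$. A position at $v'$ follows an arrival through this edge iff either the preceding letter in the label of $v'$ has colour $d$, or the position is first in that label and $v'$ is farther from the root than $v$. The $n$-th such position is the successor of the $n$-th letter of colour $d$ at $v$. This defines the successor relation, and hence the order.

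Each test is thus an MSO property of the labelled tree, which we now read from the leaves towards the head. By~\cite{TW}, for each level we can compute a deterministic bottom-up tree automaton that evaluates all tests of that level.

The \emph{budget} of an edge is $K$ minus the number of its crossings. A \emph{side} is the part of the labelled tree beyond an edge, as seen from the head. It is \emph{blank} if it has not been visited. Write $\tau|j$ for the side $\tau$ with only its first $j$ marks. The \emph{summary} of a side $\tau$ of level $i$ is the tuple of automaton states reached on $\tau|0,\dots,\tau|i$. We use two kinds of finite records.
\begin{itemize}
\item The \emph{frame} of a walk lists its level, the label of the head, and, for each colour $e$, the budget $c_e$ and the summary $s_e$ of the adjacent side $\tau_e$.
\item The \emph{descriptor} of a side lists its level and the colour $d$ and budget $c$ of its edge. Unless the side is blank, it also lists the label of its top node and the pairs $(c_e,s_e)$ for its immediate subsides $\tau_e$, $e\ne d$.
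\end{itemize}
A frame $f$ determines the outcome of all tests. A descriptor $\delta$ determines the summary $s(\delta)$ of its side. The projections $f|j$ and $\delta|j$ are also determined.

\smallskip\noindent\emph{Types.}
For a list $H$ of types, $H\to o$ denotes the curried function type, and lists of terms are passed as several arguments. For $c\le K$ and $i\le m$, let $H(c,i)$ be the list with the following named components:
\begin{align*}
\op{enter}_{q,s}&:\ H(c-1,0)\cdots H(c-1,i)\to o &&\text{if }c>0,\\
\op{mark}_P&:\ \big(H(c,i+1)\to o\big)_{s'}\to o &&\text{if }i<m.
\end{align*}
Here $q$ and $s$ range over the control states and summaries of level $i$, and $P$ over the players. The component $\op{mark}_P$ takes one continuation for each summary $s'$ of level $i+1$. The definition is well-founded: either $c$ decreases, or $c$ is unchanged and $i$ increases.

A \emph{bundle} for $(c,i)$ is a list $y=(y^0,\dots,y^i)$ with $y^j:H(c,j)$. Its prefix up to $y^j$ is written $y|j$. For each descriptor $\delta$ we introduce nonterminals $\op{Enter}_{\delta,q,s}$ and $\op{Mark}_{\delta,P}$. Their first arguments are bundles $\bar y=(y_e)_{e\ne d}$ for the pairs $(c_e,i)$, and there are none of these if $\delta$ is blank. Their partial applications to $\bar y$ form a list $\op{pack}(\delta,\bar y)$ of type $H(c,i)$. Put
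\[
\op{bun}(\delta,\bar y)=\big(\op{pack}(\delta|j,\ \bar y|j)\big)_{j\le i},
\qquad
\code{\tau}=\op{bun}\big(\delta,(\code{\tau_e})_{e\ne d}\big),
\]
where $\delta$ is the descriptor of $\tau$. By induction, $\code{\tau|j}=\code{\tau}|j$. A configuration with state $q$, frame $f$ and adjacent sides $\tau_1,\dots,\tau_k$ is encoded by the term $\op{Play}_{q,f}\,\code{\tau_1}\cdots\code{\tau_k}$. The start symbol rewrites to the encoding of the initial configuration.

\smallskip\noindent\emph{Rules.}
Let $q$ have level $i$. The term $\op{Play}_{q,f}\,\bar y$ rewrites to a terminal that shows the owner and priority of $q$. Its children depend on the instruction.
\begin{itemize}
\item For \emph{choose}, they are the terms $\op{Play}_{q',f}\,\bar y$ for the listed states $q'$.
\item For \emph{test}, the only child is $\op{Play}_{q',f}\,\bar y$, with $q'$ determined by $f$.
\item For \emph{drop}, it is $\op{Play}_{q',f|(i-1)}\,(\bar y|(i-1))$.
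\item For \emph{append}, with a letter of colour $d$, it is a loop lost by Eve if $c_d=0$. Otherwise it is
\[
y_d^i.\op{enter}_{q',s(\delta)}\ \op{bun}\big(\delta,(y_e)_{e\ne d}\big).
\]
Here $\delta$ describes the side that the head leaves behind. It has colour $d$, budget $c_d-1$, the head label extended by the letter, and the pairs $(c_e,s_e)_{e\ne d}$.
\end{itemize}
The move of the head is completed by the rule
\[
\op{Enter}_{\delta,q,s}\,(y_e)_{e\ne d}\;y_d\ \to\ \op{Play}_{q,f}\,y_1\cdots y_k ,
\]
where $f$ has the label and pairs of $\delta$, and the pair $(c-1,s)$ at colour $d$. If $\delta$ is blank, we use the empty label and the encodings of blank subsides. Direct substitution shows that these rules take the encoding of a configuration to the encodings of its successors.

For marking, let $e_1,\dots,e_n$ be a list of colours and consider the term
\begin{equation}\label{eq:mark}
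y_{e_1}^i.\op{mark}_P\Big(\lambda z_{e_1}.\ \cdots\
y_{e_n}^i.\op{mark}_P\big(\lambda z_{e_n}.\ \op{pick}_P(N)_{\ell'}\big)_{s'_{e_n}}\cdots\Big)_{s'_{e_1}}.
\end{equation}
A subscript indicates one argument for each value of that subscript. The terminal $\op{pick}_P$ belongs to $P$ and has priority $0$. It has one child for each extension $\ell'$ of the current node label by mark $i+1$. Let $f'$ or $\delta'$ result from $f$ or $\delta$ by raising the level and substituting $\ell'$ and the summaries $s'_e$. We use~\eqref{eq:mark} twice.
\begin{itemize}
\item For a \emph{mark} instruction owned by $P$, the only child is~\eqref{eq:mark} over all colours, with $N=\op{Play}_{q',f'}\,(y_e,z_e)_e$.
\item The term $\op{Mark}_{\delta,P}\,\bar y\,(\kappa_{s'})_{s'}$ rewrites to~\eqref{eq:mark} over the colours $e\ne d$, with $N=\kappa_{s(\delta')}\,\op{pack}(\delta',(y_e,z_e)_{e\ne d})$. If $\delta$ is blank, it rewrites to $\kappa_{s(\delta')}\,\op{pack}(\delta')$, where $\delta'$ is the blank descriptor of the same colour and level $i+1$.
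\end{itemize}
All these rules are well typed. Rules for indices that cannot arise from a walk are chosen arbitrarily.

\smallskip\noindent\emph{Correctness of marking.}
We claim that $\code{\tau}^i.\op{mark}_P\,(\kappa_{s'})_{s'}$ unfolds to a finite tree of choices by $P$, whose leaves are the terms $\kappa_{s'}\,\code{\tau'}^{i+1}$, where $\tau'$ ranges over all extensions of $\tau$ by one mark and $s'$ is the summary of $\tau'$. This is immediate for blank sides. For other sides, by induction,~\eqref{eq:mark} lets $P$ extend each subside $\tau_e$ to any $\tau'_e$, binding $z_e$ to $\code{\tau'_e}^{i+1}$, and then extend the top label. Since $\tau'_e|i=\tau_e$, we have $(\code{\tau_e},z_e)=\code{\tau'_e}$, which proves the claim. The same argument at the head shows that a \emph{mark} instruction leads to exactly the encodings of its successor configurations.

The scheme therefore generates the game tree, with each marking move split into finitely many choices of its owner. This splitting does not change the winner. The existence of a winning strategy for Eve is an MSO property of the tree, so Theorem~\ref{thm:ong} applies. \qed
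\end{proof}

\subsection{Translating runs into walks}

Fix a system $\sys$ and $k\ge2$, and put $K=8k^2+6k$. A letter consists of a colour and one of the commands
\[
\op{skip},\qquad \op{new},\qquad \op{use}_{l,j}\quad(1\le l,j\le k),\qquad \op{do}_u,
\]
where $u$ ranges over the edits with at most $k$ parameters. A \emph{block} is a word whose last letter is its only $\op{do}$. Its \emph{arguments} are its $\op{new}$ and $\op{use}$ positions, in order. The $\op{new}$ positions are called \emph{objects} and play the role of values. A \emph{script} is a walk made of blocks $0,\dots,n$ that satisfies the following conditions.
\begin{description}
\item[(S1)] Each $\op{use}_{l,j}$ \emph{refers to} the $j$-th argument of the block that ends with the $l$-th $\op{do}$ located at the same node. This argument exists and lies in an earlier block. A $\op{new}$ position \emph{denotes} itself, and a $\op{use}$ denotes the same object as the argument it refers to.
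\item[(S2)] The arguments of block $t$ denote a tuple $\bar o_t$ of distinct objects, one per parameter of its edit $u_t$. We put $B_t=u_t(B_{t-1},\bar o_t)$, with $B_{-1}$ empty.
\item[(S3)] Each $\op{new}$ position of block $t$ is live in $B_t$. Each $\op{use}$ in block $t$ denotes an object live in $B_{t-1}$, and refers to the last earlier block with an argument denoting that object.
\item[(S4)] Placing step $t$ at the location of the $\op{do}$ of block $t$ satisfies conditions 1 and 2 of Definition~\ref{def:layout}. By (S3), the dependencies are the pairs $(t-1,t)$ and the references.
\end{description}

\begin{lemma}\label{lem:scripts}
One can compute MSO formulae that define the set of scripts and, given the $\op{do}$ position of block $t$ of a script, the live objects and the relations of $B_t$.
\end{lemma}
\begin{proof}
Reference is first-order definable, and denotation is obtained from it by transitive closure. So (S1) and (S2) are expressible.

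For a fixed object, liveness in $B_t$ is determined by its liveness in $B_{t-1}$, the edit $u_t$, and its equalities with $\bar o_t$. One set variable over the $\op{do}$ positions guesses the sequence of truth values, and a first-order formula checks it.

For the relations, use downward induction on the arity $r$. Fix an $r$-tuple $\bar o$ of objects and consider the vector of truth values $S(\bar o)$, for all $S$ of arity $r$. By the definition of edits, its value in $B_t$ is determined by $u_t$, its value in $B_{t-1}$, equalities, liveness, and atoms of larger arity over $\bar o,\bar o_t$ in $B_{t-1}$. The last three are already definable. So we can again guess and check the sequence of vectors, with one set variable per relation.

Condition (S3) is now expressible. Condition (S4) requires only paths in the tree and counting up to $k+1$. \qed
\end{proof}

\subsection{Translating verification into a walk game}

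Let $\Phi$ be a closed $\muL$ formula, with negations pushed into the queries. Write $\langle\alpha(\bar p)\rangle\psi$ for ``$\psi$ holds in $\alpha(D,\bar p)$''. Replace $\Diamond\psi$ and $\Box\psi$, respectively, by
\[
\bigvee_\alpha\exists\bar p.\big(\gamma_\alpha(\bar p)\wedge\langle\alpha(\bar p)\rangle\psi\big)
\quad\text{and}\quad
\bigwedge_\alpha\forall\bar p.\big(\neg\gamma_\alpha(\bar p)\vee\langle\alpha(\bar p)\rangle\psi\big),
\]
with fresh variables $\bar p$. The \emph{level} of a subformula occurrence is the number of quantifiers above it, queries being treated as atoms. Rename variables so that the quantifiers above an occurrence of level $i$ bind $x_1,\dots,x_i$ in this order, and each fixpoint variable is bound once.

We use the standard \emph{evaluation game} for fixpoint logics~\cite{Gra}. Its positions are triples $(\psi,D,\bar a)$, where $\bar a=(a_1,\dots,a_i)$ and $i$ is the level of $\psi$. Eve resolves $\vee$ and $\exists$, and Adam resolves $\wedge$ and $\forall$. A query ends the play according to its truth value, and $\langle\alpha(\bar p)\rangle$ applies the action. A fixpoint formula passes to its body. A fixpoint variable returns to the body of its binder and truncates $\bar a$ to the level of that binder. Fixpoint variables have priorities at least $2$, odd for $\mu$ and even for $\nu$, and larger for outer binders. All other positions have priority $1$. Eve wins from $(\Phi,D_0)$ iff $\sys\models\Phi$.

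A script with marks $X_1,\dots,X_i$, together with an equivalence relation $E$ on $\{1,\dots,i\}$, \emph{represents} $(D,\bar a)$ if there is an isomorphism $h$ from its last snapshot $B$ onto $D$ such that
\begin{equation}\label{eq:rep}
j\mathrel{E}l\iff a_j=a_l,
\qquad\text{and}\qquad
o\in X_j\iff h(o)=a_j\quad\text{for all }o\in U(B).
\end{equation}
Thus $X_j$ contains no live object when $a_j$ is not live. The marks are \emph{consistent} on a set $O$ of objects if each $X_j$ has at most one element in $O$, and such an element belongs to $X_l$ exactly when $j\mathrel{E}l$.

Given $E$, Lemma~\ref{lem:scripts} turns each query about $(D,\bar a)$ into an MSO sentence about the marked script. We relativize quantifiers to $U(B)$ and distinguish cases according to which $X_j$ contain a live object. If $X_j$ does, $x_j$ stands for that object. If not, equalities between $x_j$ and the variables $x_l$ are read from $E$, and all other atoms containing $x_j$ are false.

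The walk game $W_k(\sys,\Phi)$ has main control states $(\psi,E)$, with the level and priority of $\psi$. Its auxiliary states have priority $1$, apart from the loops won by Eve. First Eve appends a block, and loses unless it is a script whose snapshot is isomorphic to $D_0$. Play then starts at $\Phi$ and proceeds as follows.
\begin{itemize}
\item Connectives and fixpoint formulae are handled as in the evaluation game. Queries are decided by tests.
\item A fixpoint variable drops marks down to the level of its binder, restricts $E$ accordingly, and returns to the body of the binder.
\item At a quantifier of level $i$, its owner extends $E$ to $i+1$ and selects $X_{i+1}$. The owner loses unless the marks are consistent on $U(B)$.
\item At $\langle\alpha(\bar p)\rangle\psi$, Eve appends marked letters of her choice until she has appended a $\op{do}$. Play continues at $\psi$ if the test below succeeds, and otherwise she loses. She also loses if she never finishes the block, since only priority $1$ then occurs.
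\end{itemize}
For the test, let $B$ and $B'$ be the snapshots before and after the new block, and let $O$ consist of $U(B)$ and the $\op{new}$ positions of that block. The test requires that
\begin{description}
\item[(T1)] the walk is a script;
\item[(T2)] the marks are consistent on $O$;
\item[(T3)] $B'=\alpha(B,\bar p)$, where a parameter $x_j$ stands for the element of $X_j\cap O$ if there is one, and otherwise for a dummy value outside $O$, one for each $E$-class.
\end{description}
Condition (T3) says that no dummy parameter satisfies $\upsilon$, and that the live objects and relations of $B'$ are those prescribed by $\alpha$. It is expressible in MSO by the same case distinction as for queries.

\begin{theorem}\label{thm:translation}
Let $\sys$ be an artifact system, $\Phi$ a closed $\muL$ formula, and $k\ge2$.
\begin{enumerate}
\item If Eve wins $W_k(\sys,\Phi)$, then $\sys\models\Phi$.
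\item If $\sys$ has width at most $k$ and $\sys\models\Phi$, then Eve wins $W_k(\sys,\Phi)$.
\item Eve wins $W_k(\sys,\nu Z.\Box Z)$ iff $\sys$ has width at most $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We play the two games side by side, so that the marked script represents $(D,\bar a)$ at every main state. Connectives and fixpoints clearly preserve this invariant, and it gives queries the same outcome in both games. Two kinds of moves remain.

\smallskip\noindent\emph{Quantifiers.}
A value $a_{i+1}$ yields a consistent move: extend $E$ by the true equalities, and take $X_{i+1}=\{h^{-1}(a_{i+1})\}$ if the value is live and $X_{i+1}=\emptyset$ otherwise. Conversely, every consistent move comes from a value. If $X_{i+1}$ contains a live object $o$, take $h(o)$. If it does not, and $i+1$ is equivalent to some $j\le i$, take $a_j$, which is not live by consistency. In the remaining case take any value outside $U(D)\cup\bar a$. In each case~\eqref{eq:rep} holds.

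\smallskip\noindent\emph{Actions.}
Suppose that a block passes the test. Each of its $\op{new}$ positions $o$ is live in $B'$ by (S3). By (T3) it is therefore a parameter, and so lies in some $X_j$. Put $h(o)=a_j$. By (T2), this does not depend on $j$. Moreover $X_j$ has no element in $U(B)$, so $a_j\notin U(D)$. Two distinct $\op{new}$ positions belong to marks from different $E$-classes and receive different values. Hence $h$ is injective on $O$, and~\eqref{eq:rep} holds for all $o\in O$.

Send the dummy for $x_j$ to $a_j$, which lies outside $h(O)$ because $X_j\cap O=\emptyset$. Now $h$ is an injective renaming that takes $B$ to $D$ and the parameters to their actual values. By (T3), it takes $B'$ to $\alpha(D,\bar p)$, and the invariant is preserved. Note that a value keeps the same object for as long as it stays live.

\smallskip\noindent\emph{Part 1.}
Eve translates Adam's moves in the evaluation game into consistent moves of $W_k(\sys,\Phi)$, and translates back the answers of her winning strategy. Since that strategy wins, her marks are consistent, and her blocks are finite and pass their tests. Both plays visit the same sequence of subformulae, so she wins the evaluation game.

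\smallskip\noindent\emph{Part 2.}
Fix online $k$-layouts. By symmetry of $T_k$, we may assume that $g(0)$ is the root. Eve follows a winning strategy of the evaluation game. If Adam marks inconsistently, she has won. It remains to provide her blocks.

When the run acquires step $t$, its layout extends the previous one by a footprint, an edit $u$ and a node $g(t)$. Eve travels along shortest paths using $\op{skip}$ letters. She gives every other command colour $1$ and steps back with a $\op{skip}$ of colour $1$. After a $\op{do}$, this step back opens the next block.

If $t>0$, she first travels from $g(t-1)$ to $g(t)$. She then goes through the footprint in order. For an entering value $b$, she writes $\op{new}$, marked by the $X_j$ with $a_j=b$. For any other value, with dependency $(s,t)$, she travels to $g(s)$, writes the $\op{use}$ that refers to this value in block $s$, and returns. Finally she writes $\op{do}_u$. The arguments of this block correspond to the footprint, and its references to the dependencies. So (T1)--(T3) hold, and for $t=0$ the initial test succeeds.

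Travel follows each dependency at most twice and so crosses an edge at most $2k$ times. A node hosts at most $k$ commands $\op{do}$ and $k^2$ commands $\op{new}$. It hosts at most $k^2$ commands $\op{use}$, since each argument is referred to at most once. Commands at the two ends of an edge thus add at most $4(k+2k^2)$ crossings. The total is at most $K$, so Eve can always write her block, and she wins.

\smallskip\noindent\emph{Part 3.}
The formula $\nu Z.\Box Z$ is valid, so one direction follows from Part~2. Conversely, let Eve have a winning strategy. Fix, for every transition of $\sys$, an action and parameters that produce it. Each run then determines a sequence of moves by Adam, to which Eve answers with a script. Extending the run extends the script.

Give step $t$ the footprint $h(\bar o_t)$ with edit $u_t$, and place it at the location of its $\op{do}$. A value keeps its object while it is live, so by (S3) the dependencies of the run are those of the script. By (S4), these are online $k$-layouts. \qed
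\end{proof}

\section{Width-Bounded GSM Models}

The main result now follows.

\begin{theorem}\label{thm:main}
Verification of $\muL$ properties over width-bounded artifact systems is decidable, without a bound being supplied. In particular, this holds for width-bounded GSM models with first-order conditions and equality-only data. Moreover, given any artifact system and $k\ge2$, it is decidable whether the system has width at most $k$.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:games} and Part~3 of Theorem~\ref{thm:translation}. To verify $\Phi$, apply this test for $k=2,3,\dots$ until it succeeds. By Parts~1 and~2, $\sys\models\Phi$ iff Eve wins $W_k(\sys,\Phi)$ for that $k$, and Lemma~\ref{lem:games} decides this. Lemma~\ref{lem:gsm} gives the statement for GSM. \qed
\end{proof}

The algorithm certifies its own hypothesis, so it never gives a wrong answer on a model that is not width-bounded. We next show how the hypothesis can be met.

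\subsubsection{Models That Work on Recent Data.}
Two dependencies $(s,t)$ and $(s',t')$ \emph{cross} if $s<s'<t<t'$.

\begin{lemma}\label{lem:nested}
If footprints of size at most $f$ can be chosen online so that no two dependencies of a run cross, then the system has width at most $2f+2$.
\end{lemma}
\begin{proof}
Each step has at most $f+1$ dependencies with earlier steps and at most $f+1$ with later ones. Let the parent of $t\ge1$ be the least $s$ with a dependency $(s,t)$. The resulting tree grows by adding leaves and has degree at most $f+2$, so it embeds online into $T_{2f+2}$.

Fix a run with last step $n$, and a step $s\ge1$. Let $e$ be the largest number in $[s,n]$ such that no dependency $(r,t)$ satisfies $r<s<t\le e$. Every step in $(s,e]$ has its parent in $[s,e]$ and hence descends from $s$. If $e<n$, there is a dependency $(r,e+1)$ with $r<s$. No dependency can then lead from $[s,e]$ beyond $e+1$, and no step after $e$ has its parent in $[s,e]$.

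The subtree of $s$ is therefore $[s,e]$. A dependency with exactly one end in this interval has $s$ or $e+1$ as its later end. So at most $2f+2$ dependencies use the edge above $s$. \qed
\end{proof}

Order the non-constant live values by the time at which they last entered, breaking ties when they enter. Along a run, and depending only on its past, values may be declared \emph{archived}. They then remain archived while they are live. Call a system \emph{$b$-recent} if this can be done so that every step has a footprint consisting of constants, at most $b$ entering values, and some of the $b$ youngest unarchived values of the preceding snapshot. Archived values remain visible to sentries and properties, and they can still be affected by bulk changes.

\begin{corollary}\label{cor:recent}
A $b$-recent system with $c$ constants has width at most $4b+2c+2$. Hence verification of $\muL$ properties over such systems is decidable.
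\end{corollary}
\begin{proof}
Enlarge each footprint to include all constants and all of the $b$ youngest unarchived values. Its size is at most $2b+c$. Suppose that $(s,t)$ and $(s',t')$ cross. Each skips a step, so they belong to non-constant values $a$ and $a'$, which are live and unarchived between the two ends of their dependencies. Step $s'$ names $a'$ but not $a$, so $a'$ is younger than $a$. Step $t$ names $a$ but not $a'$, so $a$ is younger than $a'$. This is a contradiction, and Lemma~\ref{lem:nested} applies. \qed
\end{proof}

The corollary covers three cases of interest.
\begin{itemize}
\item A state-bounded model is $b$-recent when $b$ bounds its number of live values. This recovers the decidability theorem of~\cite{SMTD} and its extension to $\muL$ by~\cite{CDMP}.
\item The recency-bounded semantics of~\cite{AAAMR} is a $b$-recent system for a suitable $b$. Keep the age order in a binary relation, updated as in the proof of Theorem~\ref{thm:offline}, and enforce recency in the guards. Values that leave the original relations stay live and are archived, so guards can also require that inputs have never occurred before. Thus $\muL$ is decidable over that semantics.
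\item A modeler who follows~\cite{SMTD} must bound the number of all coexisting instances. It is enough to bound the number of values that a step may introduce and the number of unarchived values, provided that archived values are never again needed in a footprint. The archive may grow without limit.
\end{itemize}

\subsubsection{Models That Revisit Old Data.}
Example~\ref{ex:orders} is also width-bounded. Let a footprint consist of the constants and of the current order and current item before and after the step. Take a path with one node per order, and attach to each such node a path with one node per item of that order. Place a step at the item it handles, or at its order if it handles no single item.

Consecutive steps traverse the path of orders once. They traverse each path of items a bounded number of times, for its creation and for the three passes. Every other dependency concerns an item and stays within the path of its order. It joins equal or adjacent nodes, except for a bounded number of dependencies at the ends of the passes. So all loads are bounded, and the placement is online. If the model admits events without effect, give them empty footprints and lay each maximal sequence of them along a fresh path attached to the current node. The same construction works for any fixed number of passes.

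\subsubsection{Cost of Verification.}
The exponential bounds known for state-bounded models~\cite{SMTD} cannot be retained.

\begin{proposition}
There is a fixed first-order artifact system of width at most $2$ for which verification of the properties $\mu Z.(\theta\vee\Diamond Z)$, with $\theta$ a first-order sentence, has no elementary algorithm.
\end{proposition}
\begin{proof}
Take the writing phase from the proof of Theorem~\ref{thm:offline}, over a two-letter alphabet, and lay out its steps along a path. The property holds iff some finite word satisfies $\theta$. This satisfiability problem is not elementary~\cite{Sto}. \qed
\end{proof}

\section{Discussion and Related Work}

We have shown that branching-time verification of GSM models does not require a bound on the stored data. An online bound on the width of runs suffices. The condition is a sufficient one, and we do not claim that it is necessary. It does not in general cover unboundedly many instances that are updated in arbitrary order, or payloads that may coincide with arbitrary old values. Arithmetic is also outside our setting.

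The closest results are~\cite{SMTD,CDMP,AAAMR}. The first two use finite abstractions of state-bounded systems, in the line of~\cite{BCDDM}. Nominal $\mu$-calculi add parameterized fixpoints or tests for freshness with respect to the history~\cite{KL,EK,BT}, over states that hold boundedly many values apart from that history. Recency-boundedness~\cite{AAAMR} allows unbounded databases, and the idea of recovering the database in MSO from an encoded run comes from there. That paper treats a linear-time logic that contains first-order LTL, which $\muL$ does not capture~\cite{CDMP}. Theorem~\ref{thm:main} thus covers more systems than their result, but for a different class of properties.

Madhusudan and Parlato~\cite{MP} explained many decidability results for auxiliary storage by the treewidth of runs, and split-width~\cite{CGK} serves the same purpose. Our layouts follow this idea, and the tree in Lemma~\ref{lem:nested} adapts the stack trees of~\cite{LMP}. Parity games have been solved for particular restrictions of multi-pushdown systems~\cite{Seth,MW}. Clemente et al.~\cite{CPSW} solve games on ordered tree-shaped storage by an encoding into a typed higher-order model, which is also the plan of Lemma~\ref{lem:games}. Machines that visit each cell boundedly often appear as restricted tree stack automata~\cite{Den}, as alternating Hennie automata~\cite{CLO}, and as tree transducers related to linear typing~\cite{DNP}.

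To our knowledge, two ingredients are new. One is the online width condition, together with the game that decides it for each bound. The other is the use of nested marks that can be chosen and dropped arbitrarily often without consuming crossings. This is what permits quantification over an unbounded database inside fixpoints.

\begin{thebibliography}{99}

\bibitem{AAAMR}
Abdulla, P.A., Aiswarya, C., Atig, M.F., Montali, M., Rezine, O.: Recency-bounded verification of dynamic database-driven systems. In: Proc.\ of PODS (2016). Extended version: arXiv:1604.03413

\bibitem{BCDDM}
Bagheri Hariri, B., Calvanese, D., De Giacomo, G., Deutsch, A., Montali, M.: Verification of relational data-centric dynamic systems with external services. arXiv:1203.0024 (2012)

\bibitem{BT}
Bandukara, M.H., Tzevelekos, N.: A logic for fresh labelled transition systems. In: Proc.\ of CSL (2026)

\bibitem{CDMP}
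Calvanese, D., De Giacomo, G., Montali, M., Patrizi, F.: First-order $\mu$-calculus over generic transition systems and applications to the situation calculus. Information and Computation 259, 328--347 (2018)

\bibitem{CPSW}
Clemente, L., Parys, P., Salvati, S., Walukiewicz, I.: Ordered tree-pushdown systems. In: Proc.\ of FSTTCS (2015). arXiv:1510.03278

\bibitem{CLO}
Colcombet, T., Lhote, N., Ohlmann, P.: Expregular functions. arXiv:2602.21019 (2026)

\bibitem{CGK}
Cyriac, A., Gastin, P., Narayan Kumar, K.: MSO decidability of multi-pushdown systems via split-width. In: Proc.\ of CONCUR (2012)

\bibitem{DHV}
Damaggio, E., Hull, R., Vacul\'{\i}n, R.: On the equivalence of incremental and fixpoint semantics for business artifacts with Guard-Stage-Milestone lifecycles. Information Systems 38(4) (2013)

\bibitem{DNP}
Dartois, L., Nguy\^en, L.T.D., Peyrat, C.: Tree transducers of linear size-to-height increase (and the additive conjunction of linear logic). arXiv:2605.03928 (2026)

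\bibitem{Den}
Denkinger, T.: An automata characterisation for multiple context-free languages. In: Proc.\ of DLT (2016)

\bibitem{EK}
Eberhart, C., Klin, B.: History-dependent nominal $\mu$-calculus. In: Proc.\ of LICS (2019)

\bibitem{Gra}
Gr\"adel, E.: Finite model theory and descriptive complexity. In: Finite Model Theory and Its Applications. Springer (2007)

\bibitem{KL}
Klin, B., {\L}e{\l}yk, M.: Scalar and vectorial $\mu$-calculus with atoms. Logical Methods in Computer Science 15(4) (2019)

\bibitem{LMP}
La Torre, S., Madhusudan, P., Parlato, G.: A robust class of context-sensitive languages. In: Proc.\ of LICS (2007)

\bibitem{MP}
Madhusudan, P., Parlato, G.: The tree width of auxiliary storage. In: Proc.\ of POPL (2011)

\bibitem{MW}
Meyer, R., van der Wall, S.: On the complexity of multi-pushdown games. In: Proc.\ of FSTTCS. LIPIcs, vol.~182, pp.~52:1--52:35 (2020)

\bibitem{Ong}
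Ong, C.-H.L.: On model-checking trees generated by higher-order recursion schemes. In: Proc.\ of LICS, pp.~81--90 (2006)

\bibitem{Seth}
Seth, A.: Games on multi-stack pushdown systems. In: Proc.\ of LFCS (2009)

\bibitem{SMTD}
Solomakhin, D., Montali, M., Tessaris, S., De Masellis, R.: Verification of artifact-centric systems: Decidability and modeling issues. arXiv:1304.1697 (2013)

\bibitem{Sto}
Stockmeyer, L.J.: The Complexity of Decision Problems in Automata Theory and Logic. Ph.D.\ thesis, MIT (1974)

\bibitem{TW}
Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Mathematical Systems Theory 2(1), 57--81 (1968)

\end{thebibliography}
\end{document}
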